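\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\regret}{\mathcal{R}}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Differentially Private Online Submodular Maximization:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit online monotone submodular maximization under a cardinality constraint with differential privacy (DP). For $T$ rounds, a ground set of size $n$ and sets of size at most $k$, Perez-Salazar and Cummings gave an $(\varepsilon,\delta)$-DP full-information algorithm with expected $(1-1/e)$-regret $\mathcal{O}\big(k^2\log n\sqrt{T\log(k/\delta)}/\varepsilon\big)$. We give a short, self-contained proof of their theorem.

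The guarantee needs no composition theorem and no concentration inequality. If their algorithm draws a new set only once every $\lceil\sqrt{T/\varepsilon}\rceil$ rounds, privacy follows by multiplying probability ratios, and the gap between $(1-1/k)^k$ and $1/e$ pays for the delay. This gives $(\varepsilon,0)$-DP with the smaller regret bound $6k^2\log n\sqrt{T/\varepsilon}$. One further moment estimate covers their algorithm with its original parameters. In the bandit setting, the same method gives $(\varepsilon,0)$-DP with regret at most $36k^3\log n\sqrt{nT/\varepsilon}$, which implies their $T^{2/3}$ bound.
\end{abstract}

\section{Introduction}

A service that learns from its visitors can reveal something about one visitor through what it displays to the next. When the display is a small set of items, its value to a visitor is often modeled by a monotone \emph{submodular} function: an extra item never hurts, but it helps less when more is already shown.

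In the online problem, a learner picks a set $S_t\subseteq U$ of at most $k$ items in each round $t=1,\ldots,T$ and then earns $f_t(S_t)$. With \emph{full information} she next sees all of $f_t$. With \emph{bandit} feedback she sees only what she earned. Since $1-1/e$ is the best efficient approximation factor even offline unless P${}={}$NP \citep{feige}, she is judged by the $(1-1/e)$-regret
\begin{equation}\label{eq:regret}
\regret_T=\Big(1-\frac1e\Big)\OPT-\sum_{t=1}^T f_t(S_t),
\qquad \OPT=\max_{|S|\le k}\sum_{t=1}^T f_t(S).
\end{equation}
\emph{Differential privacy} \citep{dmns} asks that replacing any one function $f_t$ have little effect on the distribution of $(S_1,\ldots,S_T)$. \citet{pc} showed that privacy and sublinear regret are compatible. The purpose of this paper is to prove their result more simply.

\paragraph{Motivating Example.} A health portal shows $k$ articles on its front page. Reader $t$ has private weights on medical topics, summing to one, and $f_t(S)$ is the weight of the topics covered by the articles in $S$. Every revision of the page leaks a little about past readers. An obvious precaution is to revise it rarely and on a fixed schedule. We show that this precaution is affordable, and that it removes the hardest part of the analysis.

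\subsection{Our Results}

We study one full-information procedure, Algorithm~\ref{alg:full}. It runs $k$ ordered copies of Hedge, called \emph{experts}, with learning rate $\eta$, and draws a new set once every $B$ rounds. Write $n=|U|$, and let $0<\varepsilon\le1$ and $0<\delta\le1/2$. (Appendix~\ref{app:range} treats larger values.)

\begin{theorem}\label{thm:main}
In the full-information setting, the following hold.
\begin{enumerate}
\item[(a)] With $B=\lceil\sqrt{T/\varepsilon}\rceil$ and $\eta=1/(3kB)$, Algorithm~\ref{alg:full} is $(\varepsilon,0)$-DP and
\[
\E[\regret_T]\le 6k^2\log n\,\sqrt{T/\varepsilon}.
\]
\item[(b)] With $B=1$ and $\eta=\varepsilon/\big(k\sqrt{32T\log(k/\delta)}\big)$, Algorithm~\ref{alg:full} is the algorithm \textsc{FI-DP} of \citet{pc}. It is $(\varepsilon,\delta)$-DP and
\[
\E[\regret_T]\le \frac{k^2\log n\,\sqrt{32T\log(k/\delta)}}{\varepsilon}.
\]
\end{enumerate}
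\end{theorem}

Part (b) is the main theorem of \citet[Theorem~1]{pc}. Part (a) has stronger privacy, a regret bound of no larger order, and the shorter proof.

The original privacy proof has two layers. It first freezes the predecessors of one expert and applies advanced composition to that expert's $T$ draws. It then combines the experts by an induction that tracks the $\delta$ terms with a signed measure. The second layer is there because each expert's feedback depends on the choices of her predecessors. Quoting the adaptive form of advanced composition would shorten this argument, but only by moving the work into that theorem. We replace both layers using two observations.

First, we compare two databases on the \emph{same complete list of draws}. Once this list is fixed, so is every set at which a function is evaluated, and the dependence among the experts needs no attention. The probability of the list is a product, and each factor changes by a ratio of at most $e^{2\eta}$.

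Second, simply multiplying these ratios is good enough if draws are rare. The usual additive analysis of Hedge suggests otherwise, since it charges order $\eta BT$ for blocks of length $B$ and leads to regret of order $T^{2/3}$. But the delay really costs each expert only a \emph{fraction} $\eta B$ of her gain. The greedy ratio $1-(1-1/k)^k$ exceeds $1-1/e$ by enough to absorb a fraction $1/(3k)$, so the delay does not appear in the $(1-1/e)$-regret at all.

The same gap also pays for exploration under bandit feedback.

\begin{theorem}\label{thm:main-bandit}
In the bandit setting, Algorithm~\ref{alg:bandit} is $(\varepsilon,0)$-DP and
\[
\E[\regret_T]\le\min\Big\{T,\;36k^3\log n\,\sqrt{nT/\varepsilon}\Big\}
\le \frac{11\,k^2n^{1/3}(\log n)^{2/3}\,T^{2/3}}{\varepsilon^{1/3}}.
\]
\end{theorem}

This follows from Theorems~\ref{thm:bandit-privacy} and~\ref{thm:bandit-regret} and the inequality $\min\{x,y\}\le x^{1/3}y^{2/3}$. It implies the guarantees of \citet[Theorem~2]{pc}, namely $(\varepsilon,\delta+e^{-8T^{1/3}})$-DP with regret $\mathcal{O}\big(k^2(n\log n)^{2/3}T^{2/3}\sqrt{\log(k/\delta)}/\varepsilon\big)$. Here our exploration schedule differs from theirs. We do not reanalyze their bandit algorithm or their extension to continuous functions.

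\subsection{Related Work}

The greedy recursion and its ratio $1-(1-1/k)^k$ are due to \citet{nwf}. \citet{sg} made greedy online by assigning one expert to each step, and obtained bandit feedback by playing a prefix of the chosen set plus one item. Our algorithms and those of \citet{pc} use this design. \citet{hls} improved online submodular maximization by using first-order regret bounds, which scale with the gains and not with $T$. \citet{nt} spend the gap $1/e-(1-1/k)^k$ on exploration and obtain non-private bandit regret $\mathcal{O}(k\sqrt{nT\log(n/k)})$. These two papers are the closest precedents for our second observation. Probing each action at random times within a block is a standard device \citep{ak,bm}.

A draw of Hedge is an instance of the exponential mechanism of \citet{mt}, and Lemma~\ref{lem:ratio} is their calculation. Writing the probability of a private greedy run as a product goes back to \citet{glmrt} in the offline problem. The moment estimate used for Theorem~\ref{thm:main}(b) is the concentrated-privacy approach \citep{bs,mironov} to advanced composition \citep{drv}; see \citet{cr} for the exponential mechanism in particular. We prove the case we need directly.

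Saving privacy by updating rarely is also a known idea, and \citet{pc} use it in their bandit algorithm. For prediction from experts, \citet{afkt} obtain $(\varepsilon,0)$-DP with regret $\mathcal{O}(\sqrt T\log n/\varepsilon)$ and also study batching; see \citet{aklt} and \citet{ly} for refinements. Such algorithms could serve as the $k$ experts, which is another route to pure privacy. That route needs correlated sampling, private switching decisions and a tail bound on the number of switches. Our contribution is to show that a fixed schedule suffices for $(1-1/e)$-regret. None of the results cited in this section is assumed in our proofs.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$, $1\le k\le n$, logarithms are natural, and $A+a$ means $A\cup\{a\}$.

\begin{definition}[Submodularity]
A function $f:2^U\to\R$ is submodular if $f(A+a)-f(A)\ge f(A'+a)-f(A')$ whenever $A\subseteq A'$ and $a\notin A'$. It is monotone if $f(A)\le f(A')$ whenever $A\subseteq A'$.
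\end{definition}

As in \citet{pc}, the database is a fixed sequence $F=(f_1,\ldots,f_T)$ of monotone submodular functions $f_t:2^U\to[0,1]$ with $f_t(\emptyset)=0$. Let $S^*$ attain $\OPT$. By monotonicity we may take $|S^*|=k$. Adding the items of $S^*$ to any set $A$ one at a time gives
\begin{equation}\label{eq:submod}
\sum_{a\in S^*}\big(f_t(A+a)-f_t(A)\big)\;\ge\; f_t(A\cup S^*)-f_t(A)\;\ge\; f_t(S^*)-f_t(A).
\end{equation}

\begin{definition}[Differential Privacy]
Two databases are neighbors if they differ in at most one function. An algorithm $\mathcal A$ with output $(S_1,\ldots,S_T)$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal A(F)\in E)\le e^\varepsilon\Pr(\mathcal A(F')\in E)+\delta$ for all neighbors $F,F'$ and all events $E$.
\end{definition}

Hedge \citep{fs} with rate $\eta>0$ keeps a score vector $w\in\R^U$ and draws from
\[
p_w(a)=\frac{e^{\eta w(a)}}{Z(w)},\qquad Z(w)=\sum_{a\in U}e^{\eta w(a)}.
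\]
We need two standard facts about this rule. The second is the multiplicative form of the Hedge guarantee \citep[see][]{ahk}.

\begin{lemma}\label{lem:ratio}
If the entries of $w-w'$ lie in an interval of length $c$, then $|\log(p_w(a)/p_{w'}(a))|\le\eta c$ for all $a\in U$.
\end{lemma}

\begin{proof}
If the interval is $[x,x+c]$, then both $e^{\eta w(a)}/e^{\eta w'(a)}$ and $Z(w)/Z(w')$ lie in $[e^{\eta x},e^{\eta(x+c)}]$.
\end{proof}

\begin{lemma}\label{lem:hedge}
Let $g_1,\ldots,g_m\in[0,B]^U$ and $w_b=\sum_{j<b}g_j$. For every $a\in U$,
\[
(1-\eta B)\sum_{b=1}^m g_b(a)\le\sum_{b=1}^m\langle p_{w_b},g_b\rangle+\frac{\log n}{\eta}.
\]
\end{lemma}

\begin{proof}
Using $Z(w_1)=n$, then $e^x\le1+e^{\eta B}x$ on $[0,\eta B]$ and $\log(1+y)\le y$, we get
\[
\eta\sum_b g_b(a)\le\log Z(w_{m+1})
=\log n+\sum_b\log\langle p_{w_b},e^{\eta g_b}\rangle
\le\log n+\eta e^{\eta B}\sum_b\langle p_{w_b},g_b\rangle .
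\]
Divide by $\eta e^{\eta B}$ and use $1-\eta B\le e^{-\eta B}\le1$.
\end{proof}

Lemma~\ref{lem:hedge} is deterministic, so it holds on every run of an algorithm, however the vectors $g_b$ arise.

\section{Full Information Setting}\label{sec:full}

In Algorithm~\ref{alg:full}, each expert draws one item at the start of a block, and the resulting set is played throughout the block. Expert $i$ then credits every item with the value it would have added to the items of experts $1,\ldots,i-1$.

\begin{algorithm}[h]
Split the rounds into consecutive blocks $I_1,\ldots,I_m$ of length $B$ (the last may be shorter).\\
Set $w_1^i=0\in\R^U$ for $i=1,\ldots,k$.\\
\For{$b=1,\ldots,m$}{
Independently for $i=1,\ldots,k$, draw $a_b^i$ from $p_b^i=p_{w_b^i}$.\\
Let $A_b^i=\{a_b^1,\ldots,a_b^i\}$, with $A_b^0=\emptyset$.\\
Play $S_t=A_b^k$ in every round $t\in I_b$, and let $\phi_b=\sum_{t\in I_b}f_t$.\\
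For each $i$, set $w_{b+1}^i=w_b^i+g_b^i$, where $g_b^i(a)=\phi_b(A_b^{i-1}+a)-\phi_b(A_b^{i-1})$.
}
\caption{\textsc{Block-FI}$(F,k,B,\eta)$}
\label{alg:full}
\end{algorithm}

\begin{theorem}\label{thm:privacy}
Let $N=kT/B$ and $\rho=2\eta^2N$. Algorithm~\ref{alg:full} is
\begin{enumerate}
\item[(a)] $(2\eta N,0)$-DP, and
\item[(b)] $\big(\rho+2\sqrt{\rho\log(1/\delta)},\,\delta\big)$-DP for every $\delta\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:regret}
If $\eta B\le1/(3k)$, then Algorithm~\ref{alg:full} has $\E[\regret_T]\le (k\log n)/\eta$.
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:privacy}}
Call the list $\tau=(a_1^1,\ldots,a_1^k,\ldots,a_m^1,\ldots,a_m^k)$ the \emph{transcript}. It determines the played sets, so every event about the output is a set of transcripts. Under neighbors $F$ and $F'$, its probabilities are
\[
P(\tau)=\prod_{b,i}p_b^i(a_b^i)\qquad\text{and}\qquad Q(\tau)=\prod_{b,i}q_b^i(a_b^i),
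\]
where $p_b^i$ and $q_b^i$ are computed from the entries of $\tau$ before block $b$, using $F$ and $F'$ respectively.

(a) Fixing $\tau$ fixes all the sets $A_b^i$. The scores behind $p_b^i$ and $q_b^i$ are then sums over past rounds that agree in all but at most one term, and that term lies in $[0,1]^U$ in both sums. The scores therefore differ by a vector in $[-1,1]^U$, and Lemma~\ref{lem:ratio} gives
\begin{equation}\label{eq:ratio}
\big|\log\big(p_b^i(a)/q_b^i(a)\big)\big|\le2\eta\qquad\text{for all }a\in U.
\end{equation}
The draws of the first block are uniform under both databases, and there are $k(m-1)\le N$ other draws. Hence $P(\tau)\le e^{2\eta N}Q(\tau)$ for every $\tau$.

(b) Consider one pair $p,q$ in~\eqref{eq:ratio}. Put $h=\log(p/q)$ and $\psi(\lambda)=\log\sum_a p(a)e^{\lambda h(a)}$. Then $\psi''(\lambda)$ is the variance of $h$ under the distribution proportional to $pe^{\lambda h}$, so $\psi''\le4\eta^2$. Thus $\psi(\lambda)-2\eta^2\lambda(\lambda+1)$ is concave. It vanishes at $\lambda=-1$ and $\lambda=0$, so it is nonpositive for $\lambda\ge0$. That is,
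\[
\sum_a p(a)\big(p(a)/q(a)\big)^\lambda\le e^{2\eta^2\lambda(\lambda+1)}\qquad(\lambda\ge0).
\]
Summing out the entries of $\tau$ from last to first gives $\sum_\tau P(\tau)\big(P(\tau)/Q(\tau)\big)^\lambda\le e^{\rho\lambda(\lambda+1)}$. Take $\lambda=\sqrt{\log(1/\delta)/\rho}$ and $\varepsilon'=\rho+2\rho\lambda$. By Markov's inequality, the transcripts with $P(\tau)>e^{\varepsilon'}Q(\tau)$ have total $P$-probability at most
\[
e^{\rho\lambda(\lambda+1)-\lambda\varepsilon'}=e^{-\rho\lambda^2}=\delta .
\]
Hence $P(E)\le e^{\varepsilon'}Q(E)+\delta$ for every event $E$. \qed

\paragraph{Proof of Theorem~\ref{thm:regret}}
Let $V_i=\E\sum_b\phi_b(A_b^i)$, so that $V_0=0$ and $V_k$ is the expected total payoff. Given the draws that precede $a_b^i$, the vectors $p_b^i$ and $g_b^i$ are fixed and $a_b^i$ has law $p_b^i$. Therefore
\[
\E\sum_b\langle p_b^i,g_b^i\rangle=\E\sum_b g_b^i(a_b^i)=V_i-V_{i-1}.
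\]
Apply Lemma~\ref{lem:hedge} to expert $i$, average over $a\in S^*$ using~\eqref{eq:submod}, and take expectations:
\[
\frac{1-\eta B}{k}\,(\OPT-V_{i-1})\le V_i-V_{i-1}+\frac{\log n}{\eta}.
\]
With $\theta=1-(1-\eta B)/k$, this reads $\OPT-V_i\le\theta\,(\OPT-V_{i-1})+(\log n)/\eta$. By the hypothesis on $\eta B$,
\[
0\le\theta\le1-\frac1k+\frac1{3k^2}\le1-\frac1k+\frac1{2k^2}-\frac1{6k^3}\le e^{-1/k}.
\]
Iterating over $i=1,\ldots,k$ gives $\OPT-V_k\le\OPT/e+(k\log n)/\eta$, which is the claim. \qed

\paragraph{Proof of Theorem~\ref{thm:main}}
(a) We have $2\eta N=2T/(3B^2)\le\varepsilon$, so Theorem~\ref{thm:privacy}(a) gives privacy. Theorem~\ref{thm:regret} bounds the regret by $3k^2B\log n$, and $B\le2\sqrt{T/\varepsilon}$.

(b) Let $L=\log(k/\delta)\ge\log2$. Then $\rho=\varepsilon^2/(16kL)$, so $\rho$ and $2\sqrt{\rho\log(1/\delta)}$ are each at most $\varepsilon/2$. Theorem~\ref{thm:privacy}(b) gives privacy. Since $\sqrt{32TL}\ge3$, we have $\eta\le1/(3k)$, and Theorem~\ref{thm:regret} gives the stated regret. \qed

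\section{Bandit Setting}\label{sec:bandit}

With bandit feedback, the learner spends a small fraction of each block on \emph{probes}. A probe of the pair $(i,a)$ plays $A_b^{i-1}+a$ and credits the payoff to item $a$ of expert $i$. The probes follow a schedule of period $\ell$, shifted at random in each block. Each pair is probed at most $B$ times per block, so there is no failure event to control. The algorithm stores only $\mathcal{O}(kn)$ numbers.

\begin{algorithm}[h]
Set $\ell=18k^2n$, $\;x=\sqrt{T/(n\varepsilon)}/(18k^2)$, $\;B=\lceil x\rceil$ and $\eta=1/(18k^2B)$.\\
Number the pairs $(i,a)\in\{1,\ldots,k\}\times U$ from $1$ to $kn$, and set $w_1^i=0$ for all $i$.\\
Split the rounds into consecutive blocks $I_1,\ldots,I_m$ of length $B\ell$ (the last may be shorter).\\
\For{$b=1,\ldots,m$}{
Draw $a_b^i$ from $p_b^i=p_{w_b^i}$ and form the sets $A_b^i$ as in Algorithm~\ref{alg:full}.\\
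Draw an independent uniform shift $s_b\in\{1,\ldots,\ell\}$.\\
\For{$t\in I_b$}{
\eIf{$t\equiv s_b+j\pmod{\ell}$ for the number $j$ of some pair $(i,a)$}{
Probe $(i,a)$ by playing $S_t=A_b^{i-1}+a$.
}{
Play $S_t=A_b^k$.
}
}
For each $i$, set $w_{b+1}^i=w_b^i+g_b^i$, where $g_b^i(a)$ is the total payoff of the probes of $(i,a)$ in $I_b$.
}
\caption{\textsc{Block-Bandit}$(F,k,\varepsilon)$}
\label{alg:bandit}
\end{algorithm}

\begin{theorem}\label{thm:bandit-privacy}
Algorithm~\ref{alg:bandit} is $(\varepsilon,0)$-DP.
\end{theorem}

\begin{theorem}\label{thm:bandit-regret}
Algorithm~\ref{alg:bandit} has $\E[\regret_T]\le36k^3\log n\,\sqrt{nT/\varepsilon}$.
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:bandit-privacy}}
Include the shifts in the transcript, which then determines the played sets. Each shift contributes the factor $1/\ell$ under either database. With the transcript fixed, replacing one function affects at most one coordinate of the scores of one expert, by at most $1$. That expert makes at most $T/(B\ell)$ draws after the first block. By Lemma~\ref{lem:ratio} with $c=1$, the logarithm of the probability of the transcript changes by at most
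\[
\frac{\eta T}{B\ell}=\frac{T}{(18k^2B)^2\,n}\le\varepsilon .
\]
Summing over the transcripts in an event finishes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:bandit-regret}}
As before, let $\phi_b=\sum_{t\in I_b}f_t$ and $V_i=\E\sum_b\phi_b(A_b^i)$. A round of block $b$ is a probe with probability $kn/\ell=1/(18k)$, independently of $A_b^k$. So the expected total payoff $W$ satisfies $W\ge\big(1-\frac1{18k}\big)V_k$. If $V_k>\OPT$, the expected regret is at most $0$. Assume therefore that $V_k\le\OPT$. Then $V_i\le\OPT$ for all $i$, by monotonicity.

Each round probes a given pair with probability $1/\ell$. Given the earlier blocks and $a_b^1,\ldots,a_b^{i-1}$, the vector $p_b^i$ is fixed and $g_b^i(a)\in[0,B]$ has mean $\phi_b(A_b^{i-1}+a)/\ell$. Hence $\E\sum_b\langle p_b^i,g_b^i\rangle=V_i/\ell$. Put $r=(\ell\log n)/\eta$. Take expectations in Lemma~\ref{lem:hedge}, multiply by $\ell$, and average over $a\in S^*$ using~\eqref{eq:submod}:
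\[
(1-\eta B)\Big[V_{i-1}+\frac{\OPT-V_{i-1}}{k}\Big]\le V_i+r .
\]
The term in square brackets is at most $\OPT$, and $\eta B=1/(18k^2)$. Therefore
\[
\OPT-V_i\le\Big(1-\frac1k\Big)(\OPT-V_{i-1})+\frac{\OPT}{18k^2}+r .
\]
Iterating, and using $W\ge V_k-\OPT/(18k)$, we obtain
\[
\OPT-W\le\Big[\Big(1-\frac1k\Big)^k+\frac1{9k}\Big]\OPT+kr\le\frac{\OPT}{e}+kr .
\]
The last step holds because $(1-\frac1k)^k\le e^{-1-1/(2k)}\le\frac1e\big(1-\frac1{3k}\big)\le\frac1e-\frac1{9k}$. Thus $\E[\regret_T]\le kr=324k^5nB\log n$.

If $x\ge1$, then $B\le2x$ and the claimed bound follows. If $x<1$, then $\regret_T\le T<18k^2\sqrt{nT\varepsilon}$, which is below the claimed bound because $\varepsilon\le1$ and $2\log n\ge1$. \qed

\appendix

\section{Range of the Privacy Parameters}\label{app:range}

\citet{pc} state no range for $\varepsilon$ and $\delta$. We check that our analysis of \textsc{FI-DP} applies wherever theirs does. Let $\varepsilon>0$ and $\delta\in(0,1)$ be arbitrary, and put $L=\log(k/\delta)$ and $\eta=\varepsilon/(k\sqrt{32TL})$.

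\paragraph{Privacy.} Their use of advanced composition gives each expert the privacy parameter
\[
2\eta\sqrt{2TL}+2\eta T(e^{2\eta}-1)\;\ge\;\frac{\varepsilon}{2k}+\frac{\varepsilon^2}{8k^2L}.
\]
They need this to be at most $\varepsilon/k$, which forces $\varepsilon\le4kL$. Our proof of privacy in Theorem~\ref{thm:main}(b) needs only $\rho\le\varepsilon/2$, that is, $\varepsilon\le8kL$.

\paragraph{Regret.} They prove the bound $(k\log n)/\eta+k\eta T$, which has the stated order when the first term dominates. If $\eta\le1/(3k)$, Theorem~\ref{thm:regret} gives the first term alone. Otherwise $\regret_T\le T<3k\eta T$. So we recover their bound, up to a factor of $3$, for all $\varepsilon$ and $\delta$.

\end{document}
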